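# A short proof of the antipodality criterion for cones with three generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K\subset\mathbb R^d$ be the cone generated by three distinct unit vectors. Iusem and Seeger proved that two of these vectors achieve the maximal angle of $K$ if and only if they form a critical pair and no two generators make a larger angle. We give a short, self-contained proof in which one orthogonal projection replaces the analysis of faces. The proof also shows that the comparison with the other generators can be dropped when the angle of the pair is at least $\pi/2$. An example shows that the criterion fails for four generators.

**Key words.** Convex cone – Maximal angle – Antipodal pair – Critical pair – Acute cone.

*Mathematics Subject Classification:* 52A40, 90C26.

## 1. Introduction

The diameter of a plane triangle is the length of its longest side. A spherical triangle can behave differently, since a vertex may be farther from the middle of the opposite side than from either end of it. This note concerns the test that decides whether a given side is a diameter. We use the language of convex cones, following Iusem and Seeger [2].

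Throughout, $S_d$ is the unit sphere of the Euclidean space $\mathbb R^d$, and $K\subset\mathbb R^d$ is a nonzero closed convex cone with dual cone
$$K^+=\{z\in\mathbb R^d:\ \langle z,x\rangle\ge 0\ \ \forall x\in K\}.$$
A cone is *acute* if any two of its elements have a nonnegative inner product. By bilinearity, it is enough to check this on a set of generators.

**Definition 1.1.** Let $u,v\in K\cap S_d$ and $\alpha=\langle u,v\rangle$. The pair $(u,v)$ is *antipodal* for $K$ if
$$\langle x,y\rangle\ge\alpha\qquad\forall x,y\in K\cap S_d, \tag{1}$$
that is, if $\arccos\alpha$ is the maximal angle of $K$. It is *critical* for $K$ if
$$v-\alpha u\in K^+\qquad\text{and}\qquad u-\alpha v\in K^+. \tag{2}$$

Condition (1) expresses global optimality in a nonconvex problem, while (2) is only a first-order condition. Theorem 6.4 of [2], restated below as Theorem 3.1, connects the two for cones with three generators: a pair of generators is antipodal exactly when it is critical and makes the largest angle among the generators.

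The only earlier proof known to us is the original one. It takes an unknown antipodal pair, places it on the relative boundary of the cone, and uses complementarity conditions to treat four cases according to the generators involved. The last case splits into three one-variable minimization problems. Our proof bounds $\langle x,y\rangle$ for all $x,y$ at once, by projecting the cone along one vector of the critical pair.

Several related results are known. The maximal angle of an acute polyhedral cone is attained at generators [2, Proposition 6.2]; see Orlitzky [4] for two cones, and Lassak and Musielak [3, Lemma 5] for convex bodies on the two-dimensional sphere. Barbarino, Gillis and Sossa [1, Corollary 6] show that, in dimension at most three, a pair achieving the maximal angle between two polyhedral cones contains a generator, provided that this angle is less than $\pi$. Seeger and Torki [5] study the proper cones for which criticality and antipodality coincide. None of these results is assumed below.

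## 2. From antipodality to criticality and back

The first lemma is Theorem 4.1 of [2]. We prove it by the standard device of differentiating along a feasible direction, so no multipliers are needed.

**Lemma 2.1.** *Every antipodal pair of $K$ is critical.*

*Proof.* Let $(u,v)$ be antipodal, $\alpha=\langle u,v\rangle$, and $x\in K$. By (1) and homogeneity,
$$\langle u+tx,v\rangle-\alpha\|u+tx\|\ge0\qquad\forall t\ge0,$$
with equality at $t=0$. The derivative at $t=0$, which is $\langle x,v-\alpha u\rangle$, is therefore nonnegative. Thus $v-\alpha u\in K^+$, and $u-\alpha v\in K^+$ follows by symmetry. □

For $u\in S_d$, let
$$P_ux=x-\langle x,u\rangle u$$
be the orthogonal projection onto $u^\perp$. We call the cone $P_u(K)$ the *shadow* of $K$ along $u$. The next lemma is the key step.

**Lemma 2.2.** (Acute Shadow Principle) *Let $(u,v)$ be a critical pair of $K$ with $\alpha=\langle u,v\rangle\le0$. If $P_u(K)$ is acute, then $(u,v)$ is antipodal.*

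*Proof.* Take $x,y\in K\cap S_d$, and put $s=\langle x,u\rangle$ and $t=\langle y,u\rangle$. Since $u-\alpha v\in K^+$, $\langle x,v\rangle\le1$ and $\alpha\le0$, we have
$$s\ \ge\ \alpha\langle x,v\rangle\ \ge\ \alpha. \tag{3}$$
The same holds for $t$, so $s,t\in[\alpha,1]$. This gives $st\ge\alpha$: either $st\ge0$, or, say, $s<0<t\le1$ and then $st\ge s\ge\alpha$. As the shadow is acute,
$$\langle x,y\rangle=st+\langle P_ux,P_uy\rangle\ \ge\ st\ \ge\ \alpha. \tag{4}$$
This is (1). □

*Remark.* The identity in (4) is the classical spherical law of cosines at the vertex $u$.

## 3. Cones with three generators

With three generators, criticality makes the shadow acute automatically.

**Theorem 3.1.** (Iusem–Seeger [2, Theorem 6.4]) *Let $g_1,g_2,g_3\in S_d$ be distinct, and let $K=\operatorname{cone}\{g_1,g_2,g_3\}$. The following are equivalent:*

(a) *$(g_1,g_2)$ is critical for $K$, and $\langle g_1,g_2\rangle\le\langle g_i,g_j\rangle$ for all $i,j$;*

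(b) *$(g_1,g_2)$ is antipodal for $K$.*

*Proof.* That (b) implies (a) follows from (1) and Lemma 2.1. Assume (a), and put $\alpha=\langle g_1,g_2\rangle$.

Suppose that $\alpha\le0$, and write $P=P_{g_1}$. Since $Pg_1=0$, the shadow $P(K)$ is generated by $Pg_2$ and $Pg_3$. By criticality,
$$\langle Pg_2,Pg_3\rangle=\langle Pg_2,g_3\rangle=\langle g_2-\alpha g_1,g_3\rangle\ge0.$$
So the shadow is acute, and Lemma 2.2 gives (b).

Suppose that $\alpha>0$. Here we repeat the short argument of [2, Proposition 6.2]. Let $x=\sum_i x_ig_i$ and $y=\sum_j y_jg_j$ be unit vectors with nonnegative coefficients. The triangle inequality gives $\sum_i x_i\ge1$ and $\sum_j y_j\ge1$, whence
$$\langle x,y\rangle=\sum_{i,j}x_iy_j\langle g_i,g_j\rangle\ \ge\ \alpha\Big(\sum_i x_i\Big)\Big(\sum_j y_j\Big)\ \ge\ \alpha .$$
Again (b) holds. □

The proof requires neither linear independence of the generators nor pointedness of $K$. For $\alpha\le0$ it also gives more than the theorem states.

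**Corollary 3.2.** *Let $K$ be as in Theorem 3.1, and put $\alpha=\langle g_1,g_2\rangle$, $\beta=\langle g_1,g_3\rangle$, $\gamma=\langle g_2,g_3\rangle$. If $\alpha\le0$, then $(g_1,g_2)$ is antipodal if and only if*
$$\gamma\ge\alpha\beta\qquad\text{and}\qquad\beta\ge\alpha\gamma. \tag{5}$$
*If $\alpha<0$ and (5) holds, then $(g_1,g_2)$ and $(g_2,g_1)$ are the only antipodal pairs of $K$.*

*Proof.* Testing (2) on the three generators shows that (5) is equivalent to criticality of $(g_1,g_2)$. For $\alpha\le0$, the proof of Theorem 3.1 used only criticality. Together with Lemma 2.1, this gives the first assertion.

Now let $\alpha<0$, assume (5), and let $(x,y)$ be antipodal. Then equality holds throughout (4), with $(u,v)=(g_1,g_2)$. After exchanging $x$ and $y$ if necessary, $s<0<t$. The chain $\alpha=st\ge s\ge\alpha$ forces $t=1$ and $s=\alpha$. The first equality says that $y=g_1$. By (3), the second gives $\langle x,g_2\rangle=1$, that is, $x=g_2$. □

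For linearly independent generators, (5) says that the spherical triangle $g_1g_2g_3$ has no obtuse angle at $g_1$ or $g_2$. Thus a side of length at least $\pi/2$ is a diameter exactly when neither adjacent angle is obtuse.

The restriction $\alpha\le0$ is needed. For $\alpha=1/2$ and $\beta=\gamma=0$, condition (5) holds, but $(g_1,g_3)$ makes a larger angle than $(g_1,g_2)$.

## 4. What happens with more generators?

Iusem and Seeger remark that their proof is hard to carry beyond three generators. Lemma 2.2 still gives a sufficient condition, with one additional inequality for each pair of the remaining generators.

**Proposition 4.1.** *Let $K$ be generated by $g_1,\dots,g_p\in S_d$. Suppose that $(g_1,g_2)$ is critical, that $\langle g_1,g_2\rangle\le0$, and that*
$$\langle g_i,g_j\rangle\ge\langle g_i,g_1\rangle\langle g_j,g_1\rangle\qquad\text{for }3\le i<j\le p. \tag{6}$$
*Then $(g_1,g_2)$ is antipodal.*

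*Proof.* Write $P=P_{g_1}$. We check that $\langle Pg_i,Pg_j\rangle\ge0$ for all $i\le j$. This is clear if $i=1$ or $i=j$. It follows from $Pg_2\in K^+$ if $i=2$, and it is (6) otherwise. Hence $P(K)$ is acute, and Lemma 2.2 applies. □

Condition (6) is void for $p=3$. For $p=4$ it cannot simply be omitted, even if $(g_1,g_2)$ makes the largest angle among the generators.

**Example 4.2.** In $\mathbb R^3$, let $K$ be generated by $g_i=a_i/\|a_i\|$, where
$$a_1=(1,0,0),\quad a_2=(-1,1,0),\quad a_3=(1,0,4),\quad a_4=(-1,1,-1).$$
The cone is pointed, because each $a_i$ has inner product $1$ with $(1,2,0)$. No generator is redundant, because the only linear relation among the $a_i$, up to a factor, is $a_1+4a_2=a_3+4a_4$.

Here $\alpha=\langle g_1,g_2\rangle=-1/\sqrt2$. The vectors $g_2-\alpha g_1$ and $g_1-\alpha g_2$ are positive multiples of $(0,1,0)$ and $(1,1,0)$, which both lie in $K^+$. So $(g_1,g_2)$ is critical. The other inner products between distinct generators are
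$$\langle g_1,g_3\rangle=\tfrac1{\sqrt{17}},\quad \langle g_1,g_4\rangle=-\tfrac1{\sqrt3},\quad \langle g_2,g_3\rangle=-\tfrac1{\sqrt{34}},\quad \langle g_2,g_4\rangle=\tfrac2{\sqrt6},\quad \langle g_3,g_4\rangle=-\tfrac5{\sqrt{51}},$$
and all of them exceed $\alpha$. However, the unit vector
$$z=\frac{3a_1+a_3}{4\sqrt2}=\frac{(1,0,1)}{\sqrt2}\in K$$
satisfies $\langle z,g_4\rangle=-\sqrt{2/3}<\alpha$. Thus $(g_1,g_2)$ is not antipodal, and Theorem 3.1 does not extend to four generators.
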